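\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caQ}{\mathcal{Q}}
\newcommand{\bsu}{{\boldsymbol u}}
\newcommand{\bsv}{{\boldsymbol v}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spurious Spikes from Data-Dependent Entrywise Transformations}
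\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transforming the entries of a data matrix can make a hidden spike visible to principal component analysis. We ask whether a transformation chosen after looking at the same matrix can also produce a spike that is not there. For an $M\times N$ spiked rectangular matrix, we determine the largest eigenvalue simultaneously for all step functions whose steps have probability at least $1/K$, where $K=O(N/\log N)$. It obeys the Baik--Ben Arous--P\'ech\'e (BBP) formula, evaluated at the larger of the effective signal-to-noise ratio and the largest excess in the squared norm of a row or column. As a consequence, pure noise can be transformed into an outlier exactly when $K\log N/N$ exceeds an explicit constant, which is $\log 2-\frac12$ for square matrices. Below this threshold no choice of the step function improves on the score function, and maximizing the largest eigenvalue recovers the score whenever the score produces an outlier.
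\end{abstract}

\section{Introduction}\label{sec:intro}

An eigenvalue that separates from the bulk of a sample covariance matrix is commonly read as evidence of a signal. The standard justification is the spiked rectangular model
\[
Y=\sqrt\lambda\,\bsu\bsv^T+X,
\]
where $\bsu\in\R^M$ and $\bsv\in\R^N$ are unit vectors, $X$ has i.i.d.\ centered entries of variance $N^{-1}$, and $M/N\to d_0$. The matrix $YY^T$ has an outlier precisely when the signal-to-noise ratio (SNR) $\lambda$ exceeds $\sqrt{d_0}$ \cite{BBP,BGN}.

For non-Gaussian noise, principal component analysis (PCA) does better if a function $q$ is first applied to every entry. Jung, Chung, and Lee \cite{JCL} proved that the score $h=-g'/g$ of the noise density $g$ multiplies the SNR by the Fisher information $F_g$. Their theorem concerns a function fixed in advance. In one of their experiments, however, the function is estimated from the entries of $Y$, and an outlier appears when it is applied to the same entries. An analyst who does not know $g$ may go further and tune $q$ until an outlier appears.

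Some restriction on $q$ is clearly necessary. The entries of $Y$ are distinct, so an arbitrary function can map $Y$ to any matrix. This leads to two questions:
\begin{itemize}
\item How finely may a transformation be fitted to the data before it can create an outlier from pure noise?
\item When the transformation depends on the data in an arbitrary way, what determines the largest eigenvalue?
\end{itemize}

\subsection{Main contributions}

We measure the resolution of a transformation by the class $\caQ_K$ of standardized step functions whose steps have probability at least $1/K$ under the noise law. Both the breakpoints and the heights may depend on $Y$. Let $\wt\mu_1(q)$ be the largest eigenvalue of the sample covariance matrix after the transformation $q$.
\begin{itemize}
\item For $K=O(N/\log N)$ we prove that, uniformly in $q\in\caQ_K$,
\[
\wt\mu_1(q)=\Theta\big(\max\{\lambda m_q^2,\Delta_q\}\big)+o(1).
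\]
Here $\Theta$ is the BBP function, $\lambda m_q^2$ is the effective SNR of a fixed transformation, and $\Delta_q$ is the largest amount by which the squared norm of a row or column of the transformed matrix exceeds its typical value (Theorem \ref{thm:uniform}).
\item We find the sharp threshold $K\sim\kappa_*N/\log N$ for the existence of a spurious outlier, and the location of the largest spurious outlier above it (Theorem \ref{thm:threshold}).
\item We determine when maximizing $\wt\mu_1(q)$ recovers the score function and correlates with the spike (Corollary \ref{cor:max}).
\end{itemize}

The term $\Delta_q$ has a simple interpretation. A row with squared norm $1+\Delta$ acts like a covariance spike of strength $\Delta$ in a coordinate direction, as in the multiplicative model of \cite{JCL}. To create such a row, one looks for a short interval that contains unusually many entries of a single row, and lets $q$ be its standardized indicator. The content of the theorem is that atypical norms are the only way of exploiting the noise at this resolution, although $q$ ranges over a continuum of dimension of order $N/\log N$.

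The main difficulty is the weakness of concentration. For the indicator of one step, the transformed matrix is a centered sparse random graph, whose norm deviates with probability that is only polynomially small. A general $q$ superposes such graphs on about $\log N$ different scales, and the triangle inequality over these scales loses an unbounded factor.

\subsection{Related works}

Entrywise transformations for spiked Wigner matrices were studied in \cite{LKZ,PWBM}, and for rectangular models in \cite{JCL,JCL2}. Broader classes of fixed transformations are treated in \cite{Feldman,GKKMZ}, and optimal weak detection with a known density is achieved in \cite{CHL}. Montanari, Ruan, and Yan \cite{MRY} analyze a particular data-dependent transformation built from a kernel estimate of the score. None of these results is uniform over a class of growing dimension. Choosing transformations to maximize leading eigenvalues is the idea of optimal scaling in nonlinear PCA \cite{Gifi}.

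Outliers caused by large degrees in a single sparse matrix were analyzed by Alt, Ducatez, and Knowles \cite{ADK} and by Tikhomirov and Youssef \cite{TY}, and in the rectangular case by Dumitriu, Wang, Wang, and Zhu \cite{DWWZ}. These are the closest earlier results. For $\lambda=0$ and one fixed indicator, our formula reduces to the one known for the top singular value of a critical bipartite graph. With fixed breakpoints, the supremum over the heights is the injective norm of a sparse random $M\times N\times K$ tensor. The bounds known to us for sparse tensors \cite{FW,ZZ,Boe} lose constant or logarithmic factors, whereas our question requires the exact limit.

Several ideas in the proof are borrowed. The separation into light and heavy terms is due to Kahn and Szemer\'edi \cite{FKS}. Splitting a test vector into localized and flat parts, with a gap found by the pigeonhole principle, is used in the large deviation theory of the top eigenvalue \cite{CDG}. For the flat part we use Lindeberg's method for maxima \cite{Cha1} and the Gaussian comparison of Chevet and Gordon \cite{Gordon}.

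\subsection{Organization of the paper}

Section \ref{sec:prelim} defines the model and the class of transformations. Section \ref{sec:main1} presents the uniform BBP transition with an outline of its proof, and Section \ref{sec:main2} presents the threshold for spurious spikes. Section \ref{sec:conclusion} lists open problems. Complete proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the model}

Throughout, $\lambda\ge0$ is fixed, $M/N\to d_0\in(0,\infty)$, and $Y=\sqrt\lambda\,\bsu\bsv^T+X$. Limits of random variables are in probability.

\begin{assump}\label{assump}
The variables $\sqrt NX_{ij}$ are i.i.d.\ with a law $\caP$ that has mean $0$, variance $1$, all moments finite, and a positive $C^2$ density $g$. The functions $h=-g'/g$ and $h'$ grow at most polynomially. The spikes are deterministic unit vectors with $\|\bsu\|_6+\|\bsv\|_6=O(N^{-1/3})$.
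\end{assump}

Random spikes independent of $X$ are covered by conditioning. The bound on the $\ell^6$ norms holds with probability $1-o(1)$ for the spherical prior and for normalized i.i.d.\ priors with a finite sixth moment.

\begin{defn}[Transformations of resolution $K$]\label{def:class}
For an integer $K\ge2$, let $\caQ_K$ be the set of right-continuous functions $q$ with $\int qg=0$ and $\int q^2g=1$ that are constant on each part of some partition of $\R$ into intervals of $\caP$-measure at least $1/K$.
\end{defn}

For any function $q$ we set
\[
\wt Y(q)_{ij}=N^{-1/2}q(\sqrt NY_{ij}),\qquad \wt\mu_1(q)=\|\wt Y(q)\|^2,\qquad m_q=\int qhg .
\]
For smooth $q$ the last quantity is $\int q'g$. On $\caQ_K$ we have $m_q^2\le F_g:=\int h^2g$.

\begin{defn}[Excess norm]
For $q\in\caQ_K$, let
\[
\Delta_q=\max\Big\{0,\ \max_i\sum_j\wt Y(q)_{ij}^2-1,\ \max_j\sum_i\wt Y(q)_{ij}^2-d_0\Big\}.
\]
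\end{defn}

\subsection{Principal component analysis}

Define the BBP function by
\[
\Theta(x)=\begin{cases}(1+x)(1+d_0/x)& \text{if }x>\sqrt{d_0},\\ d_+:=(1+\sqrt{d_0})^2&\text{if }x\le\sqrt{d_0}.\end{cases}
\]
We use two known facts about an $M\times N$ matrix $G$ with i.i.d.\ $N(0,1/N)$ entries. The first is the BBP transition \cite{BGN}: for $\beta\in\R$,
\begin{equation}\label{eq:BBP}
\|G+\beta\bsu\bsv^T\|^2\to\Theta(\beta^2).
\end{equation}
For the second, given $x\ge\sqrt{d_0}$, put
\begin{equation}\label{eq:theta}
\Lambda=\sqrt{\Theta(x)},\qquad \theta^{(1)}=\frac{x+d_0}{\Lambda},\qquad \theta^{(2)}=\frac{x+1}{\Lambda},\qquad\text{so that}\quad \theta^{(1)}\theta^{(2)}=x .
\end{equation}
Write vectors in $\R^M\oplus\R^N$ as $b=(b^{(1)},b^{(2)})$, and let $\caG=\big(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\big)$. The isotropic Marchenko--Pastur law outside the spectrum \cite{KY} gives
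\begin{equation}\label{eq:iso}
\ip{b}{(\Lambda-\caG)^{-1}\wt b}-\sum_{\sigma=1,2}\frac{\ip{b^{(\sigma)}}{\wt b^{(\sigma)}}}{\theta^{(\sigma)}}\to0
\end{equation}
for bounded deterministic vectors $b,\wt b$, uniformly for $x$ in compact subsets of $(\sqrt{d_0},\infty)$.

\section{Main Result I - Uniform BBP Transition}\label{sec:main1}

Our first result describes all transformations in $\caQ_K$ on a single event. It therefore applies to every rule for selecting $q\in\caQ_K$ from the data.

\begin{thm}\label{thm:uniform}
Suppose that Assumption \ref{assump} holds and $K=O(N/\log N)$. Then
\[
\sup_{q\in\caQ_K}\Big|\wt\mu_1(q)-\Theta\big(\max\{\lambda m_q^2,\Delta_q\}\big)\Big|\to0 .
\]
\end{thm}

The two effects combine through a maximum. In particular, a subcritical signal and a subcritical excess norm cannot cooperate to form an outlier.

\begin{rem}
The number $\Delta_q$ can be read off the transformed matrix. For any fixed $\delta>0$, the test that rejects $\lambda=0$ when $\wt\mu_1(q)>\Theta(\Delta_q)+\delta$ thus has vanishing Type-I error, however $q\in\caQ_K$ was selected.
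\end{rem}

We outline the proof. Suppose first that the breakpoints are the $K$-quantiles of $\caP$. View the entries as the edges of a complete bipartite graph, colored by the step in which they fall. We study the quadratic form of the transformed matrix at a vector $z+y$, where $z$ has few nonzero coordinates, all of them large, and $y$ is flat.

The form at $z$ is carried by a forest, up to a negligible error. To prove this for all $z$ and $q$, we group the edges by the size of their whole contribution to the form. The three factors of a contribution are not grouped separately. Each coordinate of $z$ or $q$ is then charged a geometric series over the scales, which avoids the logarithmic loss.

The maximum over $y$ is concentrated strongly enough for a union bound over $z$ and $q$. It agrees with the value of a Gaussian problem in which $z$ acts as an external field. The squared norm of each row and column is shared between the forest and the field, and both shares enter the final bound with the same coefficient. This is why only $\Delta_q$ survives. A matching test vector is built from the paths of largest weight that start at the row or column attaining $\Delta_q$. Finally, arbitrary breakpoints are approximated on a finer grid. The details are in Appendix \ref{app:uniform}.

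\section{Main Result II - Spurious Spikes}\label{sec:main2}

Let $\psi(s)=(1+s)\log(1+s)-s$ and $\bar d=\max\{1,d_0\}$. For $\kappa\ge0$, define $\Delta_*(\kappa)\ge0$ and the constant $\kappa_*$ by
\begin{equation}\label{eq:kappa}
\bar d\,\psi\Big(\frac{\Delta_*(\kappa)}{\bar d}\Big)=2\kappa,\qquad \kappa_*=\frac{\bar d}{2}\,\psi\Big(\frac{\sqrt{d_0}}{\bar d}\Big).
\end{equation}
Thus $\Delta_*(\kappa_*)=\sqrt{d_0}$.

\begin{thm}\label{thm:threshold}
Suppose that Assumption \ref{assump} holds, $K\to\infty$, and $K\log N/N\to\kappa\in[0,\infty)$. Then
\[
\sup_{q\in\caQ_K}\wt\mu_1(q)\to\Theta\big(\max\{\lambda F_g,\Delta_*(\kappa)\}\big).
\]
Moreover:
\begin{itemize}
\item If $\kappa\le\kappa_*$, then $\sup_{q\in\caQ_K}|\wt\mu_1(q)-\Theta(\lambda m_q^2)|\to0$.
\item If $\kappa>\kappa_*$, then there is a data-dependent $\wh q\in\caQ_K$ with $m_{\wh q}\to0$ and $\wt\mu_1(\wh q)\to\Theta(\Delta_*(\kappa))>d_+$.
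\end{itemize}
\end{thm}

For square matrices $\kappa_*=\log2-\frac12\approx0.193$, and for $d_0=\frac12$ we have $\kappa_*\approx0.103$. The factor $2$ in \eqref{eq:kappa} comes from the $N^{2-o(1)}$ ways of choosing a row and a step. For the indicator of a step of measure $1/K$ chosen in advance, the threshold is $2\kappa_*$, in agreement with the constant $\log4-1$ of \cite{ADK,TY}. Thus the freedom to choose the step halves the threshold, and all the remaining freedom in $\caQ_K$ does not lower it further.

The next result describes the outcome of tuning $q$ to make the outlier as large as possible.

\begin{cor}\label{cor:max}
In the setting of Theorem \ref{thm:threshold}, let $\wh q\in\caQ_K$ maximize $\wt\mu_1$ up to an error that tends to $0$. Let $\wh\bsu,\wh\bsv$ be top singular vectors of $\wt Y(\wh q)$, and let $\ell=\lambda F_g$.
\begin{itemize}
\item If $\ell>\max\{\sqrt{d_0},\Delta_*(\kappa)\}$, then
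\[
\min_\pm\big\|\wh q\pm h/\sqrt{F_g}\big\|_{L^2(\caP)}\to0,\qquad
|\ip{\wh\bsu}{\bsu}\ip{\wh\bsv}{\bsv}|\to\frac{\ell^2-d_0}{\ell\sqrt{(\ell+1)(\ell+d_0)}} .
\]
\item If $\ell<\max\{\sqrt{d_0},\Delta_*(\kappa)\}$, then $\ip{\wh\bsu}{\bsu}\ip{\wh\bsv}{\bsv}\to0$.
\end{itemize}
\end{cor}

In the first case the overlap is the same as for the true score. For $\kappa>\kappa_*$, it jumps from zero to a positive value as $\ell$ crosses $\Delta_*(\kappa)$. Theorem \ref{thm:threshold} and Corollary \ref{cor:max} are proved in Appendix \ref{app:threshold}.

\section{Conclusion and Future Works}\label{sec:conclusion}

We found the largest eigenvalue of a spiked rectangular matrix under every entrywise step function of resolution $O(N/\log N)$. Reusing the data has no first-order effect on it up to $K\sim\kappa_*N/\log N$. Beyond that point, every spurious top eigenvalue is explained by the norm of one row or column.

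Our results concern step functions. The kernel estimator of \cite{JCL} does not belong to $\caQ_K$, and we expect the threshold for a class of kernel smoothers to depend on the kernel and on the treatment of the tails. For the multiplicative model of \cite{JCL}, our theorems cover the null hypothesis. They do not cover the alternative, under which the entries are dependent.

\appendix

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

We prove a slightly stronger statement, which is needed for Corollary \ref{cor:max}. Fix $t\in\R$, and let
\[
A=\wt Y(q)+t\bsu\bsv^T,\qquad \beta=\sqrt\lambda\,m_q+t .
\]
We will show that $\sup_{\caQ_K}\Delta_q$ is bounded with probability $1-o(1)$ and that
\begin{equation}\label{eq:goal}
\sup_{q\in\caQ_K}\Big|\|A\|-\Theta\big(\max\{\beta^2,\Delta_q\}\big)^{1/2}\Big|\to0 .
\end{equation}
Since $\caQ_K$ increases with $K$, we may assume that $D:=N/K\asymp\log N$. Divide $\R$ into $K$ intervals of $\caP$-measure $1/K$, called \emph{cells}. Let $\caQ_K^\circ$ consist of those $q\in\caQ_K$ that are constant on cells. This is the unit sphere of a $(K-1)$-dimensional subspace of $L^2(\caP)$. We work with $\caQ_K^\circ$ until Section \ref{sub:offgrid}.

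We write w.h.p.\ for ``with probability $1-o(1)$''. Terms $o(1)$ are uniform in $q$ and in the test vectors. Expectations are always taken with these held fixed.

\subsection{Preliminaries}

\begin{lem}\label{lem:shift}
There is $c>0$ such that, uniformly in $i,j$ and in Borel sets $I$,
\[
\p(\sqrt NY_{ij}\in I)=(1+O(N^{-c}))\caP(I)+O(N^{-10}).
\]
Uniformly in $q$ with $\int qg=0$, $\int q^2g\le1$, and $\|q\|_\infty\le N$, we have $\|\E\wt Y(q)-\sqrt\lambda\,m_q\bsu\bsv^T\|=O(N^{-c})$.
\end{lem}

\begin{proof}
The density of $\sqrt NY_{ij}$ is $g(\cdot-s)$ with $s=\sqrt{\lambda N}u_iv_j=O(N^{-1/6})$. Choose $\delta>0$ so small that $|h|+|h'|\le N^{1/100}$ on $[-N^\delta-1,N^\delta+1]$ for large $N$. For $|x|\le N^\delta$,
\[
\frac{g(x-s)}{g(x)}=\exp\int_{x-s}^xh=1+sh(x)+O(N^{1/50}s^2).
\]
The region $|x|>N^\delta$ contributes $O(N^{-10})$ to every integral involved, because all moments are finite. This proves the first claim. It also shows that the entries of the error matrix in the second claim are $O(N^{1/2+1/50}u_i^2v_j^2+N^{-10})$. Since $\|\bsu\|_4^4\le\|\bsu\|_2\|\bsu\|_6^3=O(N^{-1})$, and likewise for $\bsv$, its Frobenius norm is $O(N^{-1/2+1/50})$.
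\end{proof}

Let $V=V_1\sqcup V_2$ be the set of rows and columns, which we call vertices. From now on, $i$ and $j$ may lie on either side, and an \emph{edge} $e=\{i,j\}$ joins vertices on opposite sides. Its \emph{color} $c_e\in[K]$ is the index of the cell containing the corresponding entry of $\sqrt NY$. The colors are independent, and $\p(c_e=k)\le2D/N$. Let $n_{ik}$ be the number of edges of color $k$ at $i$.

If $q\in\caQ_K^\circ$ takes the value $\sqrt Ka_k$ on the $k$-th cell, then $\|a\|=1$ and the entries of $\wt Y(q)$ are $\xi_e=a_{c_e}/\sqrt D$. By Lemma \ref{lem:shift},
\begin{equation}\label{eq:moments}
|\xi_e|\le D^{-1/2},\qquad \E\xi_e=O(N^{-1/2-c}),\qquad N\E\xi_e^2=1+O(N^{-c}).
\end{equation}
Put $\alpha_i=\sum_j\xi_{ij}^2=\sum_ka_k^2n_{ik}/D$. Put $\bar\alpha_i=1$ for rows and $\bar\alpha_i=d_0$ for columns. Then $\Delta_q=\max_i(\alpha_i-\bar\alpha_i)_+$.

\begin{lem}\label{lem:degree}
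W.h.p.\ $\max_{i,k}n_{ik}\le CD$, so that $\alpha_i\le C$ for all $i$ and $q\in\caQ_K^\circ$. Moreover, w.h.p.
\begin{equation}\label{eq:isolation}
\sup_{q\in\caQ_K^\circ}\max_j\sum_i\xi_{ij}^2|\alpha_i-\bar\alpha_i|=o(1).
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from Chernoff's bound, since $D\asymp\log N$. As the weights $a_k^2a_l^2$ sum to one, the left side of \eqref{eq:isolation} is at most
\begin{equation}\label{eq:convex}
\max_{j,k,l}\frac1D\sum_{i:\,c_{ij}=k}\Big|\frac{n_{il}}D-\bar\alpha_i\Big| .
\end{equation}
Fix $\delta>0$ and $j,k,l$. The events $\{c_{ij}=k,\ |n_{il}/D-\bar\alpha_i|>\delta\}$ are independent as $i$ varies. By Chernoff's bound, each has probability at most $2DN^{-1-c_\delta}$ for some $c_\delta>0$. At least $m$ of them occur with probability at most $(CDN^{-c_\delta})^m$, which is $O(N^{-4})$ for a constant $m=m(\delta)$. By a union bound, \eqref{eq:convex} is w.h.p.\ at most $C\delta+Cm/D$.
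\end{proof}

We also use the following form of Bernstein's inequality. Let $\Phi$ be a function of independent real variables $\chi_e$ that is $L_e$-Lipschitz in $\chi_e$. If $L_e|\chi_e|\le b$ and $\sum_eL_e^2\E\chi_e^2\le b$, then
\begin{equation}\label{eq:Bernstein}
\p(|\Phi-\E\Phi|>s)\le2e^{-cs^2/b},\qquad 0<s\le1 .
\end{equation}
Indeed, the increments of the Doob martingale are bounded by $2b$ and have conditional variances at most $L_e^2\E\chi_e^2$, so Freedman's inequality \cite{Freedman} applies.

\subsection{Edges with large contributions}

For $z\in\R^V$ and $a\in\R^K$, and with $\xi_e=a_{c_e}/\sqrt D$, define
\[
\tau_{ij}=|z_iz_j\xi_{ij}|,\qquad \omega_{ji}=z_j^2\xi_{ij}^2 .
\]
We call $\omega_{ji}$ the \emph{weight} of the arc $j\to i$.

\begin{lem}\label{lem:heavy}
There is $C_1$, depending only on $d_0$, such that w.h.p.\ the following holds. For all $\|z\|\le1$, $\|a\|\le1$, and $L\ge4$, each of the two sums below is at most $C_1L^{-1/2}+O(D^{-1}\log D)$.
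\begin{enumerate}
\item[(a)] The sum of $\tau_{ij}$ over the edges with $L/N<\tau_{ij}\le L^{-1}\min\{z_i^2,z_j^2,a_{c_{ij}}^2\}$.
\item[(b)] The total weight of the arcs of weight at least $L/N$ that remain after one heaviest incoming arc has been removed at every vertex.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $C$ depends only on $d_0$. Let $U=V\sqcup[K]$. For an integer $1\le r\le\log_2N$, an \emph{$r$-profile} $\pi$ is a subset of $U$ whose elements $s$ carry integer labels $\ell_s\ge r$ with $\sum_s2^{\ell_s}\le4N$. Let $|\pi|=\sum_s\ell_s$. Summing over all $r$-profiles,
\begin{equation}\label{eq:Kraft}
\sum_\pi4^{-|\pi|}\le\Big(1+\sum_{\ell\ge r}4^{-\ell}\Big)^{|U|}\le\exp(CN4^{-r}).
\end{equation}

We attach three counts to $(r,\pi)$. Let $W^0$ be the number of edges $e=\{i,j\}$ with $i,j,c_e\in\pi$ and $2^{\ell_i+\ell_j+\ell_{c_e}}\ge4^rND$. At most $(4N)^3/(4^rND)$ triples $(i,j,k)$ satisfy this inequality. Hence $W^0$ is a sum of independent indicators with mean at most $128N4^{-r}$.

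Next, let $\nu_i$ be the number of $j$ with $j,c_{ij}\in\pi$ and $2^{\ell_j+\ell_{c_{ij}}}\ge2^rND$. Let $W^\sigma=\sum_{i\in V_\sigma}(\nu_i-1)_+$ for $\sigma=1,2$. At most $16N/(2^rD)$ pairs $(j,k)$ qualify, so $\nu_i$ is a sum of independent indicators with mean at most $32\cdot2^{-r}$. Therefore
\[
\E2^{r(\nu_i-1)_+/2}\le1+\sum_{m\ge2}2^{r(m-1)/2}\frac{(32\cdot2^{-r})^m}{m!}\le1+C2^{-3r/2}.
\]
The variables $\nu_i$ on one side are independent. Thus each of the three counts $W=W_{r,\pi}$ satisfies
\[
\E2^{rW/2}\le\exp(CN2^{-3r/2}).
\]
Apply Markov's inequality to $\sum_\pi4^{-|\pi|}2^{rW_{r,\pi}/2}$, using \eqref{eq:Kraft} and allowing failure probability $D^{-2}$ for each of the $O(D)$ values of $r$. We find that w.h.p., for all $r$ and $\pi$,
\begin{equation}\label{eq:count}
rW_{r,\pi}\le4|\pi|+CN2^{-3r/2}+4\log_2D .
\end{equation}

The rest of the argument is deterministic. Given $(z,a)$, let $x_s$ be the square of its coordinate at $s\in U$. Set $\ell_s=\lceil\log_2(Nx_s)\rceil$ when $x_s>0$, so that $\sum_s2^{\ell_s}\le4N$. For an integer $J\ge1$, let $\pi_r$ be the $r$-profile formed by the $s$ with $\ell_s\ge r+J$. Since $\ell_s/r\le1+\ell_s-r$ on $\pi_r$, \eqref{eq:count} gives
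\begin{align}
\sum_{r_0\le r\le\log_2N}\frac{2^r}NW_{r,\pi_r}
&\le4\sum_s\frac{2^{\ell_s}}N\sum_{m\ge J}(1+m)2^{-m}+C2^{-r_0/2}+\frac{C\log D}{\log N}\notag\\
&\le CJ2^{-J}+C2^{-r_0/2}+O(D^{-1}\log D).\label{eq:scales}
\end{align}
Take $r_0=\lfloor\log_2L\rfloor$.

For (a), let $J=\lfloor\log_2L\rfloor$. An edge in the sum with $2^r\le N\tau_{ij}<2^{r+1}$ has all three of its labels at least $r+J$, and it is counted by $W^0_{r,\pi_r}$. The claim follows from \eqref{eq:scales}.

For (b), let $J=\lfloor\log_2D\rfloor$. If $N\omega_{ji}\ge2^r$, then both $Nz_j^2$ and $Na_{c_{ij}}^2$ are at least $2^rD$, and the arc is counted by $\nu_i$ for the profile $\pi_r$. At most $W^1_{r,\pi_r}+W^2_{r,\pi_r}$ such arcs remain after the removal. The claim again follows from \eqref{eq:scales}.
\end{proof}

\subsection{Decomposition of the quadratic form}

For $w\in\R^V$ let $H(w)=2\ip{w^{(1)}}{Aw^{(2)}}$, so that $\|A\|=\max_{\|w\|\le1}H(w)$. Define $H_G$ in the same way from $G+\beta\bsu\bsv^T$, with $G$ independent of $Y$.

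Fix a small $\eps>0$ and an $\eps$-net $\caN$ of $\caQ_K^\circ$ with $|\caN|\le(3/\eps)^K$. Constants do not depend on $\eps$ unless indicated, while terms $o(1)$ may. Let $B$ be one of the finitely many scales
\begin{equation}\label{eq:B}
B=D^{300^{-n}},\qquad n=1,\dots,\lceil\eps^{-2}\rceil .
\end{equation}
Each scale tends to infinity and satisfies $B^{300}\le D$. The windows $I_B=(B^{1/2},B^{102}]$ are pairwise disjoint.

A \emph{lattice vector} is an element of $(\eps N^{-1/2}\mathbb Z)^V$ of norm at most one. There are at most $e^{C_\eps N}$ of them. Let $\caL$ be the set of lattice vectors $z$ with $Nz_i^2\ge B^{100}$ on their support $S$. For $z\in\caL$, let $\caF(z)$ be the set of lattice vectors $y$ that vanish on $S$ and satisfy $Ny_i^2\le B$ for all $i$.

We have $|S|\le NB^{-100}$. Counting the supports and then the lattice points on each, we get $|\caL|\le(CB^{150}/\eps)^{\lceil NB^{-100}\rceil}$. Hence, for large $N$,
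\begin{equation}\label{eq:entropy}
|\caL|\,|\caN|\le\exp(NB^{-99}).
\end{equation}

Given $z\in\caL$ and $q\in\caN$, call an arc $j\to i$ with $j\in S$
\begin{itemize}
\item \emph{small} if $\omega_{ji}\le B^3/N$;
\item \emph{balanced} if $i\in S$ and $B^{-2}z_i^2<\omega_{ji}<B^2z_i^2$.
\end{itemize}
A balanced arc is not small. It also satisfies $z_j^2\ge D\omega_{ji}>z_i^2$, so at most one orientation of an edge is balanced. A \emph{skeleton} is a set $T$ consisting of exactly one balanced arc into each vertex that has such an arc.

Let $\varphi_{ji}=z_j\xi_{ij}\one\{j\to i\text{ is small}\}$. Define the field $f$ by $f_i=0$ on $S$ and
\[
f_i=\sum_{j\in S}(\varphi_{ji}-\E\varphi_{ji}),\qquad i\notin S .
\]
The $f_i$ are independent and centered, with $\E f_i^2\le2/N$. Finally, define the deterministic quantity
\[
\Gamma(z,q,\Lambda)=\E\max_{y\in\caF(z)}\big\{H_G(y)+2\ip fy-\Lambda\|y\|^2\big\}.
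\]

\begin{lem}\label{lem:structure}
W.h.p.\ the following hold for all scales $B$, all $z\in\caL$ and $q\in\caN$, all skeletons $T$, and all $\Lambda$ in a fixed bounded interval:
\begin{gather}
H(z)=2\sum_{(j\to i)\in T}z_iz_j\xi_{ij}+o(1),\label{eq:forest}\\
\max_{y\in\caF(z)}\big\{H(z+y)-\Lambda\|y\|^2\big\}=H(z)+\Gamma(z,q,\Lambda)+o(1),\label{eq:flat}\\
\sum_{j\to i\ \mathrm{small},\ i\in V_\sigma}\omega_{ji}=\E\|f^{(\sigma)}\|^2+o(1),\qquad\sigma=1,2.\label{eq:budget}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:entropy}, any family of variables indexed by $(z,q)$ that satisfies \eqref{eq:Bernstein} with $b=CB^3/N$ is w.h.p.\ uniformly within $1/B$ of its expectation. We call such a family \emph{concentrated}. By H\"older's inequality, $\bsu$ and $\bsv$ have norm $o(1)$ on $S$. Lemma \ref{lem:shift} then shows that $\E A$ contributes $o(1)$ to $H(z)$ and to the cross term between $z$ and $y$. In both places we may therefore replace $A$ by the centered matrix $(\xi_e-\E\xi_e)$.

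\emph{Proof of \eqref{eq:forest}.} Call an edge light if $\tau_e\le B/N$, and heavy otherwise. Since $\sum_e\E\tau_e^2\le2/N$, the sum of $z_iz_j\xi_{ij}$ over the light edges is concentrated. For the same reason, the expected sum of $\tau_e$ over the heavy edges is at most $2/B$. Hence $H(z)=2\sum_{\rm heavy}z_iz_j\xi_{ij}+o(1)$.

Every balanced arc lies on a heavy edge. Consider a heavy edge with $|z_i|\le|z_j|$ such that $j\to i$ is not balanced. There are three cases.
\begin{itemize}
\item If $\omega_{ji}\ge B^2z_i^2$, then $\tau_{ij}\le\omega_{ji}/B$. The total weight of all arcs is $\sum_jz_j^2\alpha_j\le C$, so these edges contribute at most $C/B$.
\item If $\tau_{ij}>a_{c_{ij}}^2/B$, then $\tau_{ij}\le B\tau_{ij}^2/a_{c_{ij}}^2=Bz_i^2z_j^2/D$. These edges contribute at most $B/D$.
\item Otherwise $\omega_{ji}\le B^{-2}z_i^2$, so $\tau_{ij}\le z_i^2/B$. These edges contribute $o(1)$ by Lemma \ref{lem:heavy}(a) with $L=B$.
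\end{itemize}
It remains to discard the balanced arcs outside $T$. If $m\ge1$ balanced arcs enter $i$, those outside $T$ contribute at most $(m-1)Bz_i^2$. At least $m-1$ of the $m$ arcs appear in the sum of Lemma \ref{lem:heavy}(b) with $L=B^{98}$, each with weight at least $B^{-2}z_i^2$. The total error is thus $O(B^3(B^{-49}+D^{-1}\log D))=o(1)$.

\emph{Proof of \eqref{eq:flat}.} If $j\to i$ is not small and $y\in\caF(z)$, then $|y_iz_j\xi_{ij}|\le\omega_{ji}/B$. Such arcs and their expectations contribute $O(1/B)$ to the cross term, which is therefore $2\ip fy+o(1)$. Up to $o(1)$, the left side of \eqref{eq:flat} equals $H(z)+\Phi$, where
\[
\Phi=\max_{y\in\caF(z)}\Big\{2\sum_{e=\{i,j\}}y_iy_j(\xi_e-\E\xi_e)+2\beta\ip{\bsu}{y^{(1)}}\ip{\bsv}{y^{(2)}}+2\ip fy-\Lambda\|y\|^2\Big\}.
\]
This is a function of the independent variables $\xi_e$ with $e\cap S=\emptyset$ and $\varphi_{ji}$ with $j\in S$, $i\notin S$. The respective Lipschitz constants are $2B/N$ and $2\sqrt{B/N}$, so $\Phi$ is concentrated. Uniformity in $\Lambda$ follows by using a grid of mesh $1/B$, since $\Phi$ is $1$-Lipschitz in $\Lambda$.

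To compute $\E\Phi$, condition on $f$ and replace $\max_y\{\cdot\}$ by $(BN)^{-1}\log\sum_y\exp(BN\{\cdot\})$. This costs at most $C_\eps/B$. For $m=2,3$, the $m$-th derivative of the new function in $\xi_e$ is $O(B^{2m-1}/N)$. Now replace the variables $\xi_e-\E\xi_e$ by $G_e$ one at a time. Taylor's formula and \eqref{eq:moments} bound the total change of the expectation by
\[
CN^2\Big(\frac{B^3}N\,N^{-1-c}+\frac{B^5}N\,\frac{D^{-1/2}}N\Big)=o(1).
\]
Hence $\E\Phi=\Gamma+o(1)$.

\emph{Proof of \eqref{eq:budget}.} The left side is $\sum\varphi_{ji}^2$, which is concentrated as a function of the variables $\varphi_{ji}^2$. The terms with $i\in S$ have total expectation $O(|S|/N)$. Moreover,
\[
|\E\varphi_{ji}|\le|z_j\E\xi_{ij}|+(N/B^3)^{1/2}\,\E\omega_{ji}=o(|z_j|N^{-1/2}),
\]
so centering changes the sum of the second moments by $o(1)$.
\end{proof}

\subsection{The Gaussian problem}

Let $x\ge\sqrt{d_0}$ be bounded, and recall \eqref{eq:theta}. For a vertex $i$, write $\theta_i$ for the value of $\theta^{(\sigma)}$ on its own side and $\theta_i^*$ for the value on the other side. Then
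\begin{equation}\label{eq:fixed}
\theta_i=\frac x{\theta_i^*},\qquad \Lambda=\frac{x+\bar\alpha_i}{\theta_i^*}=\theta_i+\frac{\bar\alpha_i}{\theta_i^*}.
\end{equation}

\begin{lem}\label{lem:gauss}
The following hold uniformly in $z\in\caL$, $q\in\caN$, and $x$.
\begin{enumerate}
\item[(a)] If $x\ge\beta^2$, then $\Gamma(z,q,\Lambda)\le\sum_i\E f_i^2/\theta_i+o(1)$.
\item[(b)] $\Gamma(0,q,0)\ge\Theta(\beta^2)^{1/2}-C\eps-o(1)$.
\item[(c)] For every $\eta>0$ there is $\rho_\eta\in(0,1)$ with the following property. If $x\ge\sqrt{d_0}+\eta$, $\|z\|\le\rho_\eta$, and
\begin{equation}\label{eq:gap}
\sum_{j,k}z_j^2a_k^2\,\one\{B^{1/2}<Nz_j^2a_k^2/D\le B^{101}\}\le\eps^2,
\end{equation}
then $\Gamma(z,q,\Lambda)\ge\sum_i\E f_i^2/\theta_i-C_\eta\eps-o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\gamma_0\in\R$ and $\gamma\in\R^V$ have independent $N(0,1/N)$ coordinates, independent of everything else. Consider the processes
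\[
\ip{y^{(1)}}{Gy^{(2)}}+\gamma_0\|y^{(1)}\|\|y^{(2)}\|
\qquad\text{and}\qquad
\|y^{(2)}\|\ip{\gamma^{(1)}}{y^{(1)}}+\|y^{(1)}\|\ip{\gamma^{(2)}}{y^{(2)}} .
\]
They have equal variances. At $(y,w)$, the covariance of the first exceeds that of the second by $N^{-1}\prod_\sigma(\|y^{(\sigma)}\|\|w^{(\sigma)}\|-\ip{y^{(\sigma)}}{w^{(\sigma)}})\ge0$. The Sudakov--Fernique inequality permits a common deterministic drift \cite{Cha2}. Applied conditionally on $f$, it gives
\[
\Gamma\le\E\max_{\|y\|\le1}\Big\{2\ip by+2\beta\ip{\bsu}{y^{(1)}}\ip{\bsv}{y^{(2)}}-\Lambda\|y\|^2\Big\}+o(1),
\]
where $b^{(1)}=\|y^{(2)}\|\gamma^{(1)}+f^{(1)}$ and $b^{(2)}=\|y^{(1)}\|\gamma^{(2)}+f^{(2)}$.

Since $\beta^2\le\theta^{(1)}\theta^{(2)}$, the spike term is at most $\theta^{(1)}\ip{\bsu}{y^{(1)}}^2+\theta^{(2)}\ip{\bsv}{y^{(2)}}^2$. Decomposing $y^{(1)}$ along $\bsu$ gives
\[
2\ip{b^{(1)}}{y^{(1)}}\le2|\ip{b^{(1)}}{\bsu}|+\frac{\|b^{(1)}\|^2}{\theta^{(1)}}+\theta^{(1)}\big(\|y^{(1)}\|^2-\ip{\bsu}{y^{(1)}}^2\big),
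\]
and similarly on the other side. Up to errors whose suprema over $y$ have expectation $o(1)$, we have $\ip{b^{(1)}}{\bsu}=\ip{b^{(2)}}{\bsv}=0$ and
\[
\|b^{(1)}\|^2=d_0\|y^{(2)}\|^2+\|f^{(1)}\|^2,\qquad \|b^{(2)}\|^2=\|y^{(1)}\|^2+\|f^{(2)}\|^2 .
\]
The terms involving $y$ now cancel by \eqref{eq:fixed}, which proves (a).

For the lower bounds we use the following observation. A vector $y$ with
\begin{equation}\label{eq:l4}
\|y\|\le1+o(1),\qquad \|y\|_4^4\le B^{3/4}/N
\end{equation}
lies within $C\eps+o(1)$ of $\caF(z)$. Indeed, its squared norm is at most $B^{-1/4}$ on $\{i:Ny_i^2>B\}$ and at most $|S|^{1/2}\|y\|_4^2=o(1)$ on $S$. The other coordinates can be rescaled and rounded toward zero. Also, the maximum defining $\Gamma$ is nonnegative, so it suffices to bound it from below w.h.p.

(b) By rotational invariance, the component of the top left singular vector of $G+\beta\bsu\bsv^T$ orthogonal to $\bsu$ has a uniformly distributed direction in $\bsu^\perp$. The same holds on the right. A uniform unit vector $w$ in a hyperplane has $\E\|w\|_4^4=O(1/N)$. Thus the maximizer of $H_G$ on the unit ball satisfies \eqref{eq:l4} w.h.p. The claim follows from \eqref{eq:BBP}, which is uniform in bounded $\beta$ by Lipschitz continuity.

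(c) Define $\wt f$ like $f$, but with the cutoff $B^{1/2}/N$ in place of $B^3/N$. By \eqref{eq:gap}, $\E\|f-\wt f\|^2\le C\eps^2$, so we may replace $f$ by $\wt f$ on both sides at a cost $C\eps$. Expanding the fourth moment of a sum of independent centered variables gives $\E\|\wt f\|_4^4\le CB^{1/2}/N$. In particular, each $\|\wt f^{(\sigma)}\|^2$ is w.h.p.\ within $o(1)$ of its mean, which is at most $C\rho_\eta^2$.

Take $y=(\Lambda-\caG)^{-1}\wt f$. Since $\|\caG\|\to\sqrt{d_+}<\Lambda$, we have $\|y\|\le1$ w.h.p.\ if $\rho_\eta$ is small enough. By \eqref{eq:iso}, w.h.p.\ $\ip{\bsu}{y^{(1)}}=o(1)$, and hence
\[
H_G(y)+2\ip{\wt f}y-\Lambda\|y\|^2=\ip{\wt f}{(\Lambda-\caG)^{-1}\wt f}+o(1)=\sum_i\wt f_i^2/\theta_i+o(1).
\]
Again by \eqref{eq:iso}, the projection of $y^{(\sigma)}$ on the span of $\wt f^{(\sigma)}$ is within $o(1)$ of $\wt f^{(\sigma)}/\theta^{(\sigma)}$. Given $\wt f$, the orthogonal component has a uniformly distributed direction. So $y$ is w.h.p.\ within $o(1)$ of a vector satisfying \eqref{eq:l4}, and the claim follows.
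\end{proof}

\subsection{Proof of \eqref{eq:goal} for fixed breakpoints}

We work on the events of Lemmas \ref{lem:degree}, \ref{lem:heavy}, and \ref{lem:structure}, and we fix $q\in\caN$. Both bounds use the identity
\begin{equation}\label{eq:total}
\sum_{j\to i}\frac{\omega_{ji}}{\theta_i}=\sum_jz_j^2\frac{\alpha_j}{\theta_j^*},
\end{equation}
where the first sum runs over all arcs.

\subsubsection{Upper bound}

Let $x=\max\{\sqrt{d_0},\beta^2,\Delta_q\}+\eps$, and set $\wt\theta_i=(x-(\alpha_i-\bar\alpha_i)_+)/\theta_i^*\ge c\eps$. By \eqref{eq:fixed},
\begin{equation}\label{eq:super}
\wt\theta_i+\frac{\alpha_i}{\theta_i^*}\le\Lambda,\qquad \frac1{\wt\theta_i}\le\frac1{\theta_i}+C_\eps|\alpha_i-\bar\alpha_i| .
\end{equation}
Round a unit maximizer of $H$ toward zero to obtain a lattice vector $w$. For some scale $B$ in \eqref{eq:B}, the coordinates with $Nw_i^2\in I_B$ have squared norm at most $\eps^2$. Delete the coordinates with $B<Nw_i^2<B^{100}$. What remains is a vector $z+y$ with $z\in\caL$, $y\in\caF(z)$, $\|z+y\|\le1$, and $H(z+y)\ge(1-C\eps)\|A\|$.

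Let $T$ be a skeleton. For each of its arcs we use $2z_iz_j\xi_{ij}\le\wt\theta_iz_i^2+\omega_{ji}/\wt\theta_i$. At most one arc of $T$ enters each vertex, so \eqref{eq:forest}, \eqref{eq:super}, and \eqref{eq:isolation} give
\[
H(z)\le\sum_i\wt\theta_iz_i^2+\sum_{(j\to i)\in T}\frac{\omega_{ji}}{\theta_i}+o(1).
\]
By \eqref{eq:flat}, Lemma \ref{lem:gauss}(a), and \eqref{eq:budget},
\[
H(z+y)\le H(z)+\Lambda\|y\|^2+\sum_{j\to i\ \rm small}\frac{\omega_{ji}}{\theta_i}+o(1).
\]
No arc of $T$ is small. Hence \eqref{eq:total} and \eqref{eq:super} yield
\begin{equation}\label{eq:upper}
(1-C\eps)\|A\|\le\Lambda(\|z\|^2+\|y\|^2)+o(1)\le\Lambda+o(1).
\end{equation}

\subsubsection{Lower bound}

Taking $z=0$ and $\Lambda=0$ in \eqref{eq:flat} and using Lemma \ref{lem:gauss}(b), we get
\begin{equation}\label{eq:lower1}
\|A\|\ge\Theta(\beta^2)^{1/2}-C\eps-o(1).
\end{equation}
Now fix $\eta>0$ and suppose that $x:=\Delta_q=\alpha_{i_0}-\bar\alpha_{i_0}\ge\sqrt{d_0}+\eta$.

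\emph{The test vector.} Let $|\zeta_i|$ be the maximum of $\prod_{s=1}^m|\xi_{i_{s-1}i_s}|/\theta_{i_s}$ over all paths $i_0,i_1,\dots,i_m=i$, with $\zeta_{i_0}=1$. Every factor is $O(D^{-1/2})$, hence less than one. For $i\ne i_0$ we thus have $\theta_i|\zeta_i|=\max_j|\zeta_j\xi_{ij}|$. If $\zeta_i\ne0$, choose a maximizer $p(i)$. Then $|\zeta_{p(i)}|>|\zeta_i|$, so the arcs $p(i)\to i$ form a tree rooted at $i_0$. Choose the signs so that
\begin{equation}\label{eq:tree}
\theta_i\zeta_i=\zeta_{p(i)}\,\xi_{i\,p(i)} .
\end{equation}
By \eqref{eq:tree} and \eqref{eq:isolation},
\begin{equation}\label{eq:typical}
\sum_{i\ne i_0}\zeta_i^2|\alpha_i-\bar\alpha_i|=o(\|\zeta\|^2).
\end{equation}
Summing the squares of \eqref{eq:tree} over each side and using \eqref{eq:typical}, we obtain
\[
\|\zeta^{(1)}\|^2\le C+\frac{d_0\|\zeta^{(2)}\|^2}{(\theta^{(1)})^2}+o(\|\zeta\|^2),\qquad
\|\zeta^{(2)}\|^2\le C+\frac{\|\zeta^{(1)}\|^2}{(\theta^{(2)})^2}+o(\|\zeta\|^2).
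\]
The product of the two coefficients is $d_0/x^2\le1-c_\eta$, so $\|\zeta\|\le C_\eta$. Rescale $\zeta$ to have norm $\rho_\eta$. Then $\zeta_{i_0}\ge c_\eta$.

Choose a scale $B$ such that $\sum_{j,k}\zeta_j^2a_k^2\one\{N\zeta_j^2a_k^2/D\in I_B\}\le\eps^2$. Round $\zeta$ toward zero to a lattice vector, and delete the coordinates whose squares are below $B^{100}/N$. The result $z$ belongs to $\caL$. On its support $S$ we have $z_i=(1+O(B^{-50}))\zeta_i$, so \eqref{eq:gap} holds. The set $S$ contains $i_0$, and it contains $p(i)$ whenever it contains $i\neq i_0$.

For $i\in S\setminus\{i_0\}$, the arc $p(i)\to i$ is balanced by \eqref{eq:tree}. No balanced arc enters $i_0$, because all weights are at most $1/D$. These arcs therefore form a skeleton $T$, and \eqref{eq:forest} becomes
\begin{equation}\label{eq:Hz}
H(z)=\sum_{i\ne i_0}\theta_iz_i^2+\sum_{(j\to i)\in T}\frac{\omega_{ji}}{\theta_i}+o(1).
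\end{equation}

\emph{The unused arcs.} Consider the arcs starting in $S$ that are neither small nor in $T$. Those with $N\omega_{ji}\le B^{101}$ have total weight at most $C\eps^2$, by \eqref{eq:gap} and the bound $n_{jk}\le CD$. If $N\omega_{ji}>B^{101}$, then the definition of $\zeta$ forces $i\in S$, so either $i=i_0$ or $j\ne p(i)$. For the vector $\zeta$, the arc $p(i)\to i$ is a heaviest arc into $i$. Lemma \ref{lem:heavy}(b), applied to $\zeta$, bounds the total weight of these arcs by $o(1)+1/D$. The last term accounts for the heaviest arc into $i_0$.

\emph{Conclusion.} Combine \eqref{eq:flat}, Lemma \ref{lem:gauss}(c), \eqref{eq:budget}, \eqref{eq:Hz}, and \eqref{eq:total}. There is $y\in\caF(z)$ with
\[
H(z+y)-\Lambda\|z+y\|^2\ge\sum_jz_j^2\Big(\theta_j\one\{j\ne i_0\}+\frac{\alpha_j}{\theta_j^*}-\Lambda\Big)-C_\eta\eps-o(1).
\]
By \eqref{eq:fixed}, the bracket vanishes for $j=i_0$ and equals $(\alpha_j-\bar\alpha_j)/\theta_j^*$ otherwise. The sum is $o(1)$ by \eqref{eq:typical}. Since $\|z+y\|\ge c_\eta$, we conclude that
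\begin{equation}\label{eq:lower2}
\|A\|\ge\Theta(\Delta_q)^{1/2}-C_\eta\eps-o(1).
\end{equation}

\subsubsection{Removing the net}

By \eqref{eq:upper}, $\|\wt Y(q)\|\le C$ on $\caN$. The map $q\mapsto\wt Y(q)$ is linear, so it is $2C$-Lipschitz on $\caQ_K^\circ$. Consequently $\|A\|$, $\beta$, and $\Delta_q$ are bounded Lipschitz functions of $q$, with constants independent of $\eps$. The bounds \eqref{eq:upper}, \eqref{eq:lower1}, and \eqref{eq:lower2} thus extend to $\caQ_K^\circ$ with an additional error $O(\eps)$. Letting $N\to\infty$, then $\eps\to0$, and then $\eta\to0$ proves \eqref{eq:goal} with $\caQ_K^\circ$ in place of $\caQ_K$.

\subsection{Arbitrary breakpoints}\label{sub:offgrid}

A step of $q\in\caQ_K$ is covered by cells of at most three times its measure. Lemma \ref{lem:degree} therefore gives $\sup_{\caQ_K}\Delta_q\le C$ w.h.p.

Fix a large $L$, and then an integer $n$ that is large in terms of $L$. Below, $C$ depends on neither. From now on, cells and colors refer to the finer grid with $K'=nK$ cells, and $D'=N/K'$.

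Given $q\in\caQ_K$, let $q^\circ$ be constant on each cell and equal to $q$ near its left end. A cell contains at most one breakpoint, so
\[
r:=q-q^\circ=\sqrt{K'}\sum_ka_k\one_{J_k},
\]
where $J_k$ is a terminal subinterval of the $k$-th cell and at most $K$ of the $a_k$ are nonzero. The squared heights of $q$ sum to at most $K$, so its squared jumps sum to at most $4K$. Hence $\int r^2g\le\|a\|^2\le4/n$. Let $\bar r=r-\int rg$. We claim that w.h.p., for all such $r$,
\begin{equation}\label{eq:remainder}
\|\wt Y(\bar r)\|\le CL^{-1/2}.
\end{equation}

Divide each cell into $N^4$ intervals of equal measure. By Lemma \ref{lem:shift}, w.h.p.\ none of them contains two entries of $\sqrt NY$. We can then move the left end of each $J_k$ to a division point without changing $\wt Y(r)$. This changes $\int rg$ by $O(N^{-3})$, which is negligible. There remain at most $(K'N^4+2)^K\le e^{CN}$ choices of the intervals.

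By Lemma \ref{lem:shift}, $\|\E\wt Y(\bar r)\|\le Cn^{-1/2}+o(1)$, so it suffices to bound $\wt Y(r)-\E\wt Y(r)$. This matrix is linear in $a$. Using nets of constant relative precision for $a$ and for the unit test vector $z$, we only need to bound its quadratic form for $e^{CN}$ choices of $(z,a,(J_k))$.

Define $\tau_e$ and $\omega_{ji}$ from $z$, $a$, and $D'$. Before centering, the contribution of an edge $e$ is at most $2\tau_e$ in absolute value. Also $\sum_e\E\tau_e^2\le8/(nN)$. Let $2\Sigma$ be the centered contribution of the edges with $\tau_e\le L/N$. The terms of $\Sigma$ are independent and bounded by $2L/N$, so
\[
\log\E e^{\pm LN\Sigma}\le(LN)^2e^{2L^2}\frac8{nN}\le N
\]
for large $n$. Thus w.h.p.\ $|\Sigma|\le C/L$ for all $e^{CN}$ choices.

For the edges with $\tau_e>L/N$, the expected sum of $\tau_e$ is at most $2/L$. To bound the realized sum, label each edge so that $|z_i|\le|z_j|$.
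\begin{itemize}
\item If $\tau_{ij}>z_i^2/L$, then $\tau_{ij}\le L\omega_{ji}$. The sum over these edges is at most $4L\max_{j,k}n_{jk}/D$. For large $n$, Chernoff's bound gives $\p(n_{jk}\ge D/L^2)\le(CL^2/n)^{D/L^2}\le N^{-3}$. So the sum is w.h.p.\ at most $4/L$.
\item If $\tau_{ij}>a_{c_{ij}}^2/L$, then $\tau_{ij}\le Lz_i^2z_j^2/D'$. The sum over these edges is $o(1)$.
\item The sum over the other edges is at most $C_1L^{-1/2}+o(1)$, by Lemma \ref{lem:heavy}(a) for the finer grid.
\end{itemize}
This proves \eqref{eq:remainder}.

Finally, $q-\bar r=sq_1$ for some $q_1\in\caQ^\circ_{K'}$ and some $s$ with $|s-1|\le2n^{-1/2}$. By \eqref{eq:remainder}, the row and column norms of $\wt Y(q_1)$ differ from those of $\wt Y(q)$ by at most $CL^{-1/2}$. In particular $\Delta_{q_1}\le C$, and the result for $\caQ_{K'}^\circ$ gives $\|\wt Y(q_1)\|\le C$. Hence $\|A\|$, $\beta$, and $\Delta_q$ all change by at most $CL^{-1/2}$ when $q$ is replaced by $q_1$. Applying the result for $\caQ_{K'}^\circ$ to $q_1$ and letting $L\to\infty$ proves \eqref{eq:goal}. The case $t=0$ is Theorem \ref{thm:uniform}. \qed

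\section{Proofs of the results on spurious spikes}\label{app:threshold}

\subsection{Proof of Theorem \ref{thm:threshold}}

We first show that
\begin{equation}\label{eq:supDelta}
\sup_{q\in\caQ_K}\Delta_q\to\Delta_*(\kappa).
\end{equation}
Let $D=N/K$, and let $n_i(I)$ be the number of entries of $\sqrt NY$ in the row or column $i$ that fall in $I$. The squared norm of this row or column in $\wt Y(q)$ is a convex combination of the ratios $n_i(I)/(N\caP(I))$ over the steps $I$ of $q$. After subdividing the steps, we may assume that $1/K\le\caP(I)\le2/K$.

For fixed $\delta>0$, each such interval is contained in one of $O_\delta(K)$ deterministic intervals whose measure is larger by a factor of at most $1+\delta$. For one of these intervals $I$ and fixed $x>0$, Lemma \ref{lem:shift} and Chernoff's bound give
\begin{equation}\label{eq:tail}
\p\big(n_i(I)\ge(\bar\alpha_i+x)N\caP(I)\big)\le\exp\big(-(1+o(1))D\,\bar\alpha_i\psi(x/\bar\alpha_i)\big).
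\end{equation}
Since $\psi$ is convex and $\psi(0)=0$, we have $\bar\alpha_i\psi(x/\bar\alpha_i)\ge\bar d\psi(x/\bar d)$. For $x>\Delta_*(\kappa)$ the right side of \eqref{eq:tail} is thus $O(N^{-2-c})$. A union bound, followed by $\delta\to0$, proves the upper bound in \eqref{eq:supDelta}. This settles the case $\kappa=0$.

Now let $\kappa>0$ and $0<x<\Delta_*(\kappa)$. Let $I$ range over the $K$ cells of measure $1/K$, and let $i$ range over a side with $\bar\alpha_i=\bar d$. Comparison with a binomial variable and Stirling's formula show that the exponent in \eqref{eq:tail} is sharp. Each of these $N^{2-o(1)}$ events therefore has probability at least $N^{-2+c}$. The occupancy numbers of independently thrown balls are negatively associated \cite{DR}. So the probability that none of the events occurs is at most the product of the individual failure probabilities, which tends to $0$.

Choose the pair $(i,I)$ with the largest count, and set $\wh q=(K\one_I-1)/\sqrt{K-1}$. Then $\wh q\in\caQ_K$ and w.h.p.\ $\Delta_{\wh q}\ge x-o(1)$. This proves \eqref{eq:supDelta} and shows that $\Delta_{\wh q}\to\Delta_*(\kappa)$. Since $\int hg=0$, we also have $m_{\wh q}^2\le2\int_Ih^2g\to0$.

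As $K\to\infty$, the averages of $h$ over the cells converge to $h$ in $L^2(\caP)$. Hence $\sup_{\caQ_K}m_q^2\to F_g$. All the claims now follow from Theorem \ref{thm:uniform}, because $\Theta$ is continuous, constant on $[0,\sqrt{d_0}]$, and strictly increasing afterwards. \qed

\subsection{Proof of Corollary \ref{cor:max}}

The function $t\mapsto\|\wt Y(\wh q)+t\bsu\bsv^T\|$ is convex, and $\ip{\wh\bsu}{\bsu}\ip{\wh\bsv}{\bsv}$ is a subgradient at $t=0$. This product therefore lies between the difference quotients on $[-t,0]$ and on $[0,t]$. Their limits are given by \eqref{eq:goal}.

In the first case, Theorems \ref{thm:uniform} and \ref{thm:threshold}, together with \eqref{eq:supDelta}, force $m_{\wh q}^2\to F_g$. This is the asserted convergence in $L^2(\caP)$. After changing the sign of $\wh q$ if necessary, the norm converges to $\Theta((\sqrt\ell+t)^2)^{1/2}$ for every small fixed $t$. The derivative of this limit at $t=0$ is $(\ell^2-d_0)/(\ell\sqrt{(\ell+1)(\ell+d_0)})$.

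In the second case, the same results force $\max\{\sqrt{d_0},\Delta_{\wh q}\}\to\max\{\sqrt{d_0},\Delta_*(\kappa)\}>\ell$. The limit of the norm is then constant for small $t$, so the product tends to $0$. \qed

\end{document}
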